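# The single facility location problem with disk-shaped demand regions of varying radius

Claude

*Autonomous unpublished manuscript*

**Abstract** The single facility location problem with disk-shaped demand regions asks for a point of $\mathbb R^d$ minimizing the total distance to $n$ disks of common radius $R$. We study how the solution depends on $R$. For a fixed polyhedral norm and unit weights, the optimal cost has $O(n)$ breakpoints, and optimal locations for all radii together can be computed in $O(n\log n)$ time. With unit weights, the worst-case number of breakpoints is at most $n$ under $\ell_\infty$ in every dimension, but $n\,d^{\Theta(d)}$ under $\ell_1$ for large $d$ and $n\ge d^5$. With arbitrary positive weights it is $\Theta(n^d)$ under $\ell_\infty$ for fixed $d$. Finally, the optimal location can be chosen Lipschitz in $R$, uniformly over all inputs, exactly for polyhedral norms. The disks of radius $R$ around the optimal locations can always be chosen nested exactly when the unit ball is a parallelotope.

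**Keywords** Single facility location problem · Demand regions · Polyhedral norm · Parametric optimization · $k$-centrum

## 1 Introduction

When customers are aggregated into demand regions, it is natural to charge only for transportation to the nearest point of each region, see Brimberg and Wesolowsky [2]. Berger et al. [1] considered regions that are disks of a common radius $R$ under a polyhedral norm. This radius is a modelling decision, and it matters. For $R=0$ the optimal facility is a median of the customers, and once $R$ reaches their circumradius it is the center of an enclosing disk. We ask what happens in between: how often does the solution change, how fast does the facility move, and how quickly can its whole trajectory be found?

For a single radius and a fixed polyhedral norm, the algorithm in [1] takes $O(n\log^{O(1)}n)$ time. Linear time follows from the work of Zemel [15] on multiple choice linear programs; see Cslovjecsek et al. [4] for more general block structures. A close relative is the *$k$-centrum* problem, which minimizes the sum of the $k$ largest distances. Ogryczak and Tamir [11] solve its rectilinear version in fixed dimension in linear time for one $k$, and hence in quadratic time for all $k$.

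We are not aware of earlier bounds for varying $R$. Counting the vertices of the linearity regions in $(c,R)$-space, where $c$ is the location, gives $O(n^{d+1})$ breakpoints. General parametric linear programs can have exponentially many, see Murty [10], and so can regularization paths, see Gärtner et al. [7]. Rörig et al. [12] showed that for sums of absolute values of affine functions, vertex counting gives the right order. For upper bounds based on integrality and on edge directions, see Carstensen [3] and Michini and Wang [9].

We show that for unit weights and any fixed polyhedral norm, rational or not, there are only $O(n)$ breakpoints. One $O(n\log n)$ algorithm handles all radii and all $k$-centra. We then determine the price of high dimension under $\ell_1$, and of unequal weights under $\ell_\infty$. Lastly, we characterize the norms under which the facility has bounded speed, and those under which the disks around it are nested.

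## 2 Problem definition

Let $\rho$ be a norm on $\mathbb R^d$, and let $x_1,\dots,x_n\in\mathbb R^d$ be customers, not necessarily distinct, with weights $w_i>0$. Unless stated otherwise, all weights equal 1. For $R\ge0$ put

$$f(c,R)=\sum_{i=1}^n w_i\,(\rho(x_i-c)-R)_+,\qquad F(R)=\min_{c\in\mathbb R^d}f(c,R).$$

A minimizer $c$ is an *optimal center* for $R$. A *trajectory* assigns an optimal center $c(R)$ to every $R\ge 0$. Since $f$ is jointly convex, $F$ is convex. For unit weights its slopes lie in $[-n,0]$.

Until Sect. 6 the norm is polyhedral: $\rho(x)=\max_{h\in H}h^Tx$, where $H=-H$ consists of $2m$ nonzero vectors. Let $H_0=H\cup\{0\}$, let $\sigma_0=0$ and $\sigma_h=1$ for $h\in H$, and define

$$\pi_{ih}(c,R)=h^T(x_i-c)-\sigma_hR .$$

Then $(\rho(x_i-c)-R)_+=\max_{h\in H_0}\pi_{ih}(c,R)$. By linear programming duality, $F(R)$ is the value, for $b=0$, of

$$\max\Big\{\sum_{i,h}\lambda_{ih}(h^Tx_i-\sigma_hR)\ :\ \sum_{h}\lambda_{ih}=w_i\ \ \forall i,\quad \sum_{i,h}\lambda_{ih}h=b,\quad \lambda\ge0\Big\},\tag{1}$$

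where $h$ ranges over $H_0$. Thus $F$ is piecewise linear. A *breakpoint* is a radius $R>0$ at which its slope changes. By joint convexity, linear interpolation between optimal centers at consecutive breakpoints yields optimal centers. So the number of breakpoints measures the size of a complete solution. Running times count arithmetic operations and comparisons.

## 3 The rectilinear plane

We first sketch the picture for $d=2$ and the $\ell_1$-norm. Rotating and rescaling turns the demand regions into axis-parallel squares. The function $f(\cdot,R)$ is linear on the cells of the grid formed by the extended sides and diagonals of these squares, see [1]. As $R$ grows, the sides move at unit speed and the diagonals stay in place.

An optimal grid vertex therefore moves with a velocity in $\{0,\pm1\}^2$, and the cost of each customer changes at an integer rate. Hence the slopes of $F$ are integers in $[-n,0]$, which leaves room for at most $n$ breakpoints. Moreover, the center is never faster than the sides, so the squares around it are nested.

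The next section gives the proofs. For general norms the slopes need not be rational, and we replace integrality by a bound on the length of the path of dual solutions.

## 4 Higher dimensions and polyhedral norms

### 4.1 Notation and definitions

We apply the parametric simplex method of Gass and Saaty [8] to (1), representing bases as in Dantzig and Van Slyke [5]. To avoid degeneracy we take $b=(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ for a sufficiently small $\varepsilon>0$, which is handled symbolically by lexicographic comparisons.

A basis $B$ consists of $n+d$ pairs $(i,h)$, and every customer occurs in at least one of them. For each $i$ we designate one such pair $(i,\kappa_i)$ and call $\kappa_i$ the *key* of $i$. Let $(i_1,h_1),\dots,(i_d,h_d)$ be the remaining pairs. The *type* of $B$ is the list $\tau=((h_t,\kappa_{i_t}))_{t=1}^d$. There are at most $(2m+1)^{2d}$ types.

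The matrix $W$ with columns $h_t-\kappa_{i_t}$ is nonsingular and depends only on $\tau$. The basic solution is given by

$$\mu=W^{-1}\Big(b-\sum_iw_i\kappa_i\Big),\qquad \lambda_{i_th_t}=\mu_t,\qquad \lambda_{i\kappa_i}=w_i-\sum_{t:\,i_t=i}\mu_t.\tag{2}$$

The simplex multipliers of the last $d$ constraints form the unique solution $c_B(R)$ of

$$\pi_{i_th_t}(c,R)=\pi_{i_t\kappa_{i_t}}(c,R),\qquad t=1,\dots,d.\tag{3}$$

This is an affine function of $R$. Its derivative, the *velocity* $\nu$, is the unique solution of

$$(h_t-\kappa_{i_t})^T\nu=\sigma_{\kappa_{i_t}}-\sigma_{h_t},\qquad t=1,\dots,d,\tag{4}$$

and so depends only on $\tau$. The reduced cost of a pair $(i,g)$ is

$$\Delta_{ig}(R)=(g-\kappa_i)^Tx_i-(g-\kappa_i)^Tc_B(R)-(\sigma_g-\sigma_{\kappa_i})R,\tag{5}$$

that is, $\pi_{ig}-\pi_{i\kappa_i}$ evaluated at $(c_B(R),R)$. A feasible basis is *optimal at $R$* if all reduced costs are nonpositive. Finally, define $N\in\mathbb R^{H_0}$ by $N_h=\sum_i\lambda_{ih}$.

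### 4.2 Observations

**Observation 1** *All basic variables of a feasible basis are positive. If $B$ is optimal at $R$, then $c_B(R)$ is an optimal center and $F(R)=\sum_iw_i\pi_{i\kappa_i}(c_B(R),R)$.*

The rows of $W^{-1}$ are linearly independent. So by (2), every basic variable is either some $w_i$ or a nonconstant polynomial in $\varepsilon$, and is nonzero. Letting $\varepsilon\to0$ preserves feasibility and does not affect the reduced costs. Hence $B$ is also optimal for $b=0$.

**Observation 2** *Pivoting in $(i,g)$ changes $N$ by $\theta\xi$, where $\theta>0$ and $\xi$ belongs to a finite set depending only on $H$. Moreover, $\xi_0$ is the slope of $\Delta_{ig}$.*

Let $\theta$ be the new value of $\lambda_{ig}$. It is positive by Observation 1, and finite because (1) has a bounded feasible region. With $\alpha=W^{-1}(g-\kappa_i)$ and unit vectors $e_h\in\mathbb R^{H_0}$,

$$\xi=e_g-e_{\kappa_i}-\sum_t\alpha_t(e_{h_t}-e_{\kappa_{i_t}}).$$

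This depends only on $\tau$, $\kappa_i$ and $g$. For every $R$ the objective changes by $\theta\Delta_{ig}(R)$, and the coefficient of $R$ in the objective is $N_0-\sum_iw_i$. Comparing coefficients gives the last claim.

**Observation 3** *Among the customers with key $\kappa$, one maximizing $(g-\kappa)^Tx_i$ has the largest reduced cost $\Delta_{ig}(R)$, for every $R$.*

This is immediate from (5). Accordingly, for each pair $\kappa\ne g$ in $H_0$ we keep the customers with key $\kappa$ in a heap ordered by $(g-\kappa)^Tx_i$. Such heaps are familiar from transportation problems with few terminals, cf. Tokuyama and Nakano [14].

**Observation 4** *For a fixed norm, a basis optimal at $R_0=1+\max_i\rho(x_i)$ can be found in $O(n)$ time.*

For $h\in H$ let $i(h)$ maximize $h^Tx_i$. Consider the constant-size program

$$\max\Big\{\sum_{h\in H}\mu_h(h^Tx_{i(h)}-R_0)\ :\ \sum_{h\in H}\mu_hh=b,\ \mu\ge0\Big\}.$$

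It is feasible because $H$ positively spans $\mathbb R^d$, and bounded because its costs are negative. Take an optimal basis $h_1,\dots,h_d$ of it. Give every customer the key $0$ and add the pairs $(i(h_t),h_t)$. The resulting basis of (1) is feasible since $\mu=O(\varepsilon)$, and optimal by Observation 3.

### 4.3 An algorithm for all radii

**Algorithm 1**

```
Data:   customers x_1, ..., x_n.
Result: the function F and a trajectory.

1. Find the basis B of Observation 4 and build the heaps. Set R := R_0.
   Report c = c_B(R_0) and F = 0 on [R_0, ∞).
2. From the tops of the heaps, find the least R' (possibly -∞) such that
   all reduced costs are nonpositive on [R', R].
3. Report c_B and F on [max(R',0), R]. If R' ≤ 0, stop.
4. Pivot in a pair whose reduced cost vanishes at R' and has negative slope.
   Update the keys and the heaps, set R := R', and go to 2.
```

**Theorem 1** *For a fixed polyhedral norm and unit weights, Algorithm 1 computes $F$ and a continuous piecewise linear trajectory, both with $O(n)$ pieces, in $O(n\log n)$ time.*

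*Proof* The entering pair has reduced cost zero at $R'$. So the new basis has the same multipliers at $R'$ as the old one, and is optimal there. By Observation 1, the output is correct and continuous. By Observation 2, every pivot strictly decreases $N_0$, so the algorithm terminates. This much holds for arbitrary positive weights.

We count the pivots for unit weights. Let $\gamma$ be the maximum of $\|\xi\|_\infty/|\xi_0|$ over the finitely many directions with $\xi_0\ne0$. It depends only on $H$. Since $N_0$ is monotone, any two visited bases satisfy

$$\|N-N'\|_\infty\le\gamma\,|N_0-N_0'|.\tag{6}$$

Let $M_h$ be the number of customers with key $h$. By (2),

$$N=M+\sum_t\mu_t(e_{h_t}-e_{\kappa_{i_t}}),\qquad \mu=W^{-1}\Big(b-\sum_hM_hh\Big),\qquad 0\le\mu_t\le1.$$

Hence $(M,\tau)$ determines $N$, and $\|N-M\|_\infty\le d$.

Consider the visited bases whose $N_0$ lies in a given interval of length one. By (6), their integer vectors $M$ differ by at most $\gamma+2d$ in each coordinate. Their pairs $(M,\tau)$ are distinct, because their values $N_0$ are distinct. So there are at most $(\gamma+2d+1)^{2m+1}(2m+1)^{2d}$ such bases. As $0\le N_0\le n$, the number of pivots is $O(n)$.

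Step 2 inspects $O(m^2)$ heap tops. The ratio test involves at most $2d+1$ basic variables. A pivot changes at most one key, namely when the leaving pair is a key pair, and this requires $O(m)$ heap operations. The sums over all customers in (2) and Observation 1 are updated in constant time. Thus a pivot takes $O(\log n)$ time. □

Both bounds are of the right order. For customers $\pm t_je$ with $\rho(e)=1$ and $t_j>0$, the triangle inequality gives $F(R)=2\sum_j(t_j-R)_+$. Listing the breakpoints in order therefore sorts the $t_j$.

**Corollary 1** *For a fixed polyhedral norm and unit weights, $k$-centra for all $k=1,\dots,n$ can be computed in $O(n\log n)$ total time.*

*Proof* As in [11], the sum of the $k$ largest distances from $c$ equals $\min_{R\ge0}(kR+f(c,R))$. So $c(R)$ is a $k$-centrum whenever $R$ minimizes $kR+F(R)$. One scan of the slopes of $F$ finds such an $R$ for every $k$. □

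For the rectilinear norms the count can be made explicit. Under $\ell_\infty$ we have $H=\{\pm e_1,\dots,\pm e_d\}$. Put $\nu_0=1$. Each equation in (4) then reads either $\nu_j=0$, or $\nu_j=\pm\nu_k$ with $0\le j<k\le d$. In the latter case we say that it *joins* $j$ and $k$.

**Lemma 1** *Under $\ell_\infty$, we have $\nu_j=\pm1$ if $j$ is connected to $0$ by joining equations, and $\nu_j=0$ otherwise.*

*Proof* The first claim is clear. Replacing all other coordinates by zero preserves (4), whose solution is unique. □

**Theorem 2** *For unit weights and every $d$, the function $F$ has at most $n$ breakpoints under $\ell_\infty$, and at most $n(4d)^d$ under $\ell_1$.*

*Proof* By Observation 1, every slope of $F$ has the form $-\sum_i(\kappa_i^T\nu+\sigma_{\kappa_i})$, and it lies in $[-n,0]$. Under $\ell_\infty$ it is an integer by Lemma 1.

Under $\ell_1$ we have $H=\{-1,1\}^d$, so the entries of $W$ are integers of absolute value at most 2. By Cramer's rule the slope is an integer divided by $\det W$, and Hadamard's inequality gives $|\det W|\le(4d)^{d/2}$. Distinct slopes thus differ by at least $(4d)^{-d}$. □

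## 5 Instances with many breakpoints

### 5.1 Iterated zigzags

The following gadget is a variant of the construction of Rörig et al. [12], which uses exponentially decreasing weights. The new task, in Sect. 5.2, is to realize it with unit weights and with a bounded number of dimensions per level. For an integer $k\ge1$ and $\delta>0$ let

$$Z_{k,\delta}(u,z)=\sum_{j=0}^k|z-u+2j\delta|+\sum_{j=1}^k|z+u-2j\delta|.$$

Take positive integers $k_1,\dots,k_T$ and positive numbers $q,\omega_1,\dots,\omega_T$ with $q\ge 1$ and

$$q\,\omega_t>(2k_{t+1}+1)\,\omega_{t+1}\qquad(t<T).\tag{7}$$

Put $\delta_1=1$ and $\delta_{t+1}=\delta_t/(2qk_{t+1})$, and define

$$\Psi(y,r)=\sum_{t=1}^T\omega_tZ_{k_t,\delta_t}(u_t,y_t),\qquad u_1=r,\quad u_{t+1}=y_t/q.$$

**Lemma 2** *For $r\in[0,2k_1]$, the function $\Psi(\cdot,r)$ has a unique minimizer $y(r)$, which lies in $[0,1]^T$. Both $y(r)$ and the minimum value have at least $(2k_T-1)\prod_{t<T}2k_t$ breakpoints in $(0,2k_1)$.*

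*Proof* The function $Z_{k,\delta}(u,\cdot)$ is the total distance to the $k+1$ numbers $u-2j\delta$ and the $k$ numbers $2j\delta-u$. It is minimized at their median and rises at rate at least 1 on either side.

Let $u/\delta\in(l,l+1)$ with $0\le l<2k$. One of the numbers equals $\operatorname{dist}(u,2\delta\mathbb Z)$. Above it lie $\lceil l/2\rceil$ numbers of the first kind and $k-\lceil l/2\rceil$ of the second. Below it lie $k-\lfloor l/2\rfloor$ of the first kind and $\lfloor l/2\rfloor$ of the second. So it is the median, and $\min_zZ_{k,\delta}(u,z)$ has slope $2l-2k$ on this interval.

Let $V_t(u)$ be the minimum of the summands $t,\dots,T$ of $\Psi$, given $u_t=u$, and let $V_{T+1}=0$. Then

$$V_t(u)=\min_z\big[\omega_tZ_{k_t,\delta_t}(u,z)+V_{t+1}(z/q)\big],$$

so $V_t$ is $(2k_t+1)\omega_t$-Lipschitz. By (7), the second term in brackets has Lipschitz constant less than $\omega_t$ in $z$. Hence the median is the unique minimizer. Inductively, $u_t/\delta_t\in[0,2k_t]$ and $y_t=\operatorname{dist}(u_t,2\delta_t\mathbb Z)$.

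It follows that $u_{t+1}/\delta_{t+1}$ sweeps $[0,2k_{t+1}]$ linearly whenever $u_t/\delta_t$ moves between consecutive integers. So each of the values $1,\dots,2k_T-1$ of $u_T/\delta_T$ is attained at $\prod_{t<T}2k_t$ values of $r$. At these, no earlier $u_t/\delta_t$ is an integer. Hence the earlier summands are locally affine in $r$, and $u_T$ is locally affine and nonconstant. Both $y_T$ and the last summand have a breakpoint there. □

### 5.2 The $\ell_1$-norm

**Theorem 3** *For all sufficiently large $d$ and all $n\ge d^5$, there are $n$ customers of unit weight in $\mathbb R^d$ for which, under $\ell_1$, both $F$ and every trajectory have at least $n\,d^{d/9}$ breakpoints.*

*Proof* Let $q$ be the largest power of two with $4q+1\le d$, so $q\ge d/8$. Apply Lemma 2 with

$$T=q,\qquad \omega_t=1,\qquad k_1=\lfloor n/d^3\rfloor,\qquad k_t=q/4\quad(t\ge2).$$

Condition (7) holds. The function $\Psi$ is a sum of $S_0=O(k_1)$ absolute values. For large $d$, its number of breakpoints is at least

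$$k_1(q/2)^{q-1}\ge\frac{n}{2d^3}\,(d/16)^{d/8-1}\ge n\,d^{d/9}.$$

We turn $\Psi$ into a location problem in three steps, preserving these breakpoints and the uniqueness of the minimizer.

*Step 1: coefficients in $\{0,\pm1\}$.* Let $A$ be a Hadamard matrix of order $q$, so its entries are $\pm1$ and $A^TA=qI$. Take variables $v,v'\in\mathbb R^q$. In $\Psi$ substitute $y_t=(A^Tv')_t$ and $u_{t+1}=v_t$, and add $S_0+1$ copies of $\|v'-Av\|_1$.

Resetting $v'$ to $Av$ removes this penalty and changes each of the $S_0$ original terms by at most $\|v'-Av\|_1$. So every minimizer has $v'=Av$. Then $y=qv$ and $u_{t+1}=y_t/q$, as required. We now have $D=2q$ variables and $S_1=O(dk_1)$ absolute values, with all coefficients in $\{0,\pm1\}$.

*Step 2: coefficients $\pm1$.* Call these variables $p_1,\dots,p_D$, put $p_0=r$, and introduce new variables $p_0',\dots,p_D'$. In a term $|\sum_ja_jp_j-\beta|$ write $2a_j=\eta_j+\eta_j'$ with $\eta_j,\eta_j'=\pm1$, and replace the term by

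$$\Big|\sum_{j=0}^D(\eta_jp_j+\eta_j'p_j')-2\beta\Big|.$$

With $s_j=p_j'-p_j$ and $s=\sum_js_j$, add $S_1$ copies of $\sum_{j=0}^D(|s|+|s-2s_j|)$. Each copy is at least $2\sum_j|s_j|$. Resetting $p'$ to $p$ removes the penalty and changes each of the other $S_1$ terms by at most $\sum_j|s_j|$. So every minimizer has $p'=p$, and the minimum is doubled.

The variables now form a vector $c$ of dimension $d'=2D+1\le d$. There are $O(d^2k_1)$ terms. After a change of sign if necessary, each has the form $|\eta^Tc-r-\beta|$ with $\eta\in\{-1,1\}^{d'}$.

*Step 3: customers.* Let $L$ be large and $R=d'L+r$, where $r\in[0,2k_1]$. For each term, place two customers at $-(L-\beta/d')\eta$ and one at $2L\eta$. On the box $\|c\|_\infty\le L/2$ their total cost is

$$2(\eta^Tc-r-\beta)_++(d'L-\eta^Tc-r)=|\eta^Tc-r-\beta|-2r-\beta+d'L.$$

So on this box $f(c,R)$ equals the function of Step 2 plus an affine function of $r$. For large $L$ the unique minimizer lies in the interior of the box. By convexity it is the unique optimal center.

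We have used $O(n/d)$ customers. Place the remaining ones at the origin, where they cost nothing on the box. If $d'<d$, append zero coordinates to all customers. Since $F(R)>0$, an optimal center must vanish in these coordinates too. □

Together, Theorems 2 and 3 give the worst case $n\,d^{\Theta(d)}$. We leave the constant in the exponent open.

### 5.3 Unequal weights

**Theorem 4** *For fixed $d$, under $\ell_\infty$ and with arbitrary positive weights, the maximum number of breakpoints of $F$ is $\Theta(n^d)$.*

*Proof* For the lower bound, apply Lemma 2 with $T=d$, $q=1$, $k_t=k$ and $\omega_t=(2k+2)^{d-t}$, writing $c$ for $y$. Let $L$ be large, $R=L+r$ and $\|c\|_\infty\le L/4$. The terms of $\Psi$ are of two forms, with $\eta=\pm1$.

- For $\omega|\eta c_1-r-\beta|$, place weight $2\omega$ at $-(L-\beta)\eta e_1$ and weight $\omega$ at $2L\eta e_1$. Their cost is $\omega(|\eta c_1-r-\beta|-2r-\beta+L)$.
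- For $\omega|c_t-\eta c_{t-1}-\beta|$, place weight $\omega$ at each of the points $\beta e_t\pm2L(e_t+\eta e_{t-1})$. Their cost is $\omega(|c_t-\eta c_{t-1}-\beta|+2L-2r)$.

As in Step 3 above, $F$ inherits $(2k-1)(2k)^{d-1}$ breakpoints from $2d(2k+1)$ customers, and further customers can be placed at the origin.

For the upper bound, take the trajectory of Algorithm 1 and write $c_0=R$. A *wall* is a hyperplane $\pi_{ih}=\pi_{ih'}$ in $(c,R)$-space with $h\ne\pm h'$. There are $O(n)$ walls. Each has the form $c_j\pm c_k=\beta$ with $0\le j<k\le d$, and we say that it joins $j$ and $k$.

For $R>0$ and $h\in H$, the functions $\pi_{ih}$ and $\pi_{i,-h}$ have negative sum, so they cannot both be maximal for customer $i$. Two facts follow. First, for $R>0$ the function $f$ is affine on each face of the arrangement of walls. Second, the equations (3) of an optimal basis are walls, so each piece of the trajectory lies on a line of the arrangement. Thus $F$ is affine on any open interval during which the trajectory stays in one face.

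Let $0\in J\subseteq\{0,\dots,d\}$ with $|J|\le d$. Let $I\subseteq(0,R_0)$ be an open interval on which every $c_j$ with $j\in J$ is affine with slope $\pm1$. We prove by downward induction on $|J|$ that $I$ contains $O(n^{d+1-|J|})$ breakpoints. The case $J=\{0\}$ is the theorem.

By Lemma 1, all coordinates are 1-Lipschitz. So $c_j\pm c_k$ is monotone on $I$ whenever $j\in J$. We can therefore cut $I$ into $O(n)$ open intervals $I'$ such that, for each wall involving an index of $J$, the trajectory on $I'$ stays on that wall or strictly on one side of it. If $|J|=d$, these are all the walls, and $F$ is affine on $I'$.

Let $|J|<d$. If the trajectory on $I'$ stays on a wall joining $J$ to some $k\notin J$, apply the induction hypothesis to $J\cup\{k\}$ and $I'$. Otherwise no basis equation joins $J$ to its complement, and by Lemma 1 all $c_k$ with $k\notin J$ are constant on $I'$. The trajectory then stays in one face, and $F$ is affine on $I'$. □

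In particular, weights raise the worst case in the rectilinear plane from $\Theta(n)$ to $\Theta(n^2)$.

## 6 Arbitrary norms

We return to unit weights and let $\rho$ be any norm, with unit ball $P$. We say that $\rho$ has *speed at most $v$*, where $v>0$, if for every input and all $0\le R<R'$ there are optimal centers $c$ for $R$ and $c'$ for $R'$ with

$$\rho(c-c')\le v(R'-R).$$

For $v=1$ this says exactly that the disk $c+RP$ is contained in $c'+R'P$.

For a finite set $Y$, let $r_Y(y)=\max_{x\in Y}\rho(x-y)$, and let $r_Y^*$ be the minimum of $r_Y$. Relations like the next one, with $v=1$, have been used to characterize Banach spaces, see Espínola et al. [6].

**Lemma 3** *If $\rho$ has speed at most $v$, then for every finite nonempty $Y$ and every $y\in\mathbb R^d$ there is a minimizer $\hat y$ of $r_Y$ with $\rho(y-\hat y)\le v\,(r_Y(y)-r_Y^*)$.*

*Proof* Put $R=r_Y^*$ and $R'=r_Y(y)$. We may assume $R<R'$. Let $p$ be an extreme point of $P$. Take as customers $K$ copies of each point of $Y$, together with the two points $y\pm R'p$.

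Then $f(y,R')=0$. Since $p$ is extreme, only the disk of radius $R'$ centered at $y$ contains both points $y\pm R'p$. So $y$ is the only optimal center for $R'$, and some optimal center $c_K$ for $R$ satisfies $\rho(y-c_K)\le v(R'-R)$.

Evaluating $f(\cdot,R)$ at a minimizer of $r_Y$ bounds $F(R)$ independently of $K$. As $K(r_Y(c_K)-R)\le F(R)$, any limit point of $c_K$ for $K\to\infty$ is a suitable $\hat y$. □

**Theorem 5** *Let $\rho$ be a norm on $\mathbb R^d$, and let all weights equal 1.*

1. *The speed of $\rho$ is finite if and only if $\rho$ is polyhedral.*
2. *The speed of $\rho$ is at most 1 if and only if its unit ball is a parallelotope.*

*In both cases, the bound can be met by one trajectory for all radii simultaneously.*

*Proof* For a polyhedral norm, Algorithm 1 gives a continuous trajectory whose velocities come from a finite set depending only on $H$. Under $\ell_\infty$ they have norm at most 1 by Lemma 1, and every parallelotope norm is a linear image of $\ell_\infty$. This proves the "if" statements and the last sentence.

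Suppose the speed is at most $v$. Let $p$ be an extreme point of $P$, and let $Y=\{p,-p\}$. The only minimizer of $r_Y$ is $0$, so Lemma 3 gives

$$\max\{\rho(p+y),\rho(p-y)\}\ge1+\rho(y)/v\qquad\text{for all }y.$$

Let $P^*$ be the polar of $P$. The subdifferential of $\rho$ at $p$ is $Q_p=\{h\in P^*:h^Tp=1\}$. Taking directional derivatives at $y=0$ gives $\max_{h\in Q_p}|h^Ty|\ge\rho(y)/v$, which means that

$$P^*/v\subseteq\operatorname{conv}(Q_p\cup-Q_p).$$

Choose $h_1,\dots,h_d\in Q_p$ with the largest absolute determinant. By Cramer's rule, $Q_p$ lies in the parallelotope $\{\sum_j\alpha_jh_j:|\alpha_j|\le1\}$, and hence so does $P^*/v$. Therefore the simplex $\operatorname{conv}\{0,h_1,\dots,h_d\}\subseteq P^*$ has volume at least $\operatorname{vol}(P^*)/(d!\,(2v)^d)$.

The simplices of distinct extreme points $p,p'$ meet only within the hyperplane $h^Tp=h^Tp'$, because both sides equal the dual norm of a common point $h$. So $P$ has at most $d!\,(2v)^d$ extreme points and is a polytope.

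Now let $v=1$. Suppose that some finite set $Y$ has diameter less than $2r_Y^*$. For each $y\in Y$, Lemma 3 gives a minimizer $\hat y$ of $r_Y$ with

$$\rho(y-\hat y)\le\operatorname{diam}Y-r_Y^*<r_Y^*.$$

Every $y\in Y$ is within distance $r_Y^*$ of all these minimizers, and strictly closer to its own. So their average is at distance less than $r_Y^*$ from every point of $Y$, a contradiction.

Thus every finite set of diameter at most 2 lies in a translate of $P$. Equivalently, every finite family of pairwise intersecting translates of $P$ has a common point. By a theorem of Sz.-Nagy [13], the only convex bodies with this property are parallelotopes. □

**Corollary 2** *For unit weights, the disks of radius $R$ around the optimal centers can be chosen nested for every input under $\ell_\infty$ in every dimension, and under $\ell_1$ if and only if $d\le2$.*
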